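\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{supplem}{Theorem}
\renewcommand{\thesupplem}{S\arabic{supplem}}
\newcounter{conv}
\newcommand{\convergence}[1]{\stepcounter{conv}\begin{center}\fbox{\parbox{0.94\linewidth}{\textbf{Convergence \theconv:} #1}}\end{center}}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{h-1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\LM}{\mathcal{L}_{\mathrm{MCL}}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bC}{\mathbb{C}}

\title{Short Proofs for the Modality Gap in Multimodal Contrastive Learning: From Paired Uniformity to the Subspace Constraint}
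\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multimodal contrastive learning (MCL) trains two encoders to place paired inputs close together on a sphere. Yi, Douady and Chen (2025) state a three-part description of its optimum. Without constraints, the two modalities coincide and are uniform. Inside two cones, their centers coincide. Inside two hyperplanes, their centers are separated by the smallest permitted angle between the hyperplanes. We give short, self-contained proofs of the first two statements at full strength, equality cases included. The first follows by moving the midpoint of each pair onto the sphere and applying the AM--GM inequality. This also covers unequal marginals, which the original argument omits. The second follows from one reflection and $\cosh\ge1$. The third statement is \emph{false as stated}, for every choice of its parameters. The same reflection shows that it becomes true under one added hypothesis, and that without this hypothesis the gap tends to zero along every minimizing sequence.
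\end{abstract}

\section{Introduction}

Vision--language models such as CLIP \citep{clip} are trained to match each image with its caption. Their image and text representations nevertheless lie in different regions of the sphere, which is known as the \emph{modality gap} \citep{mindgap}. A basic question is whether the training objective itself favors this separation.

For \textbf{unimodal} learning the optimum is known: positive pairs coincide and their common distribution is uniform \citep{wang,lu}. There the two views have the same marginal, so the attractive and repulsive parts of the loss can be minimized separately. For \textbf{multimodal} learning this is no longer possible. Pulling the two marginals apart can lower the repulsive part, and one must show that the attractive part always rises by more.

\citet{ydc} state three convergence theorems for this setting: with no constraint, under a cone constraint, and under a subspace constraint. Their arguments use six auxiliary theorems and thirteen lemmas, involving covering nets, spherical harmonics, variational calculus and a Tur\'an-type inequality for Bessel functions. The later proofs we know for the unconstrained limit assume equal marginals \citep{zhao} or aligned pairs \citep{loca}. (Appendix~\ref{app:related} discusses related work and the origin of our tools.)

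In this paper, we treat all three theorems by elementary inequalities, and we keep their numbering. The third, on which \citet{ydc} base their explanation of the gap, cannot be proved at its stated strength because it has counterexamples. Our contributions are as follows:
\begin{itemize}
\item We prove the unconstrained theorem for every joint law of a pair and every temperature (Theorem~\ref{thm:free}). The proof completes a square and applies AM--GM. It does not use the unimodal theorem, which it contains as a special case.
\item We prove the cone theorem without any derivative or inequality of Bessel functions (Theorem~\ref{thm:cone}).
\item We refute the subspace theorem, find the true infimum, and recover the original conclusion under an added hypothesis (Theorem~\ref{thm:sub}).
\end{itemize}

\section{Preliminary}

Let $h\ge2$ and let $\sigma_{h-1}$ be the uniform probability measure on the unit sphere $\Sph\subset\mathbb{R}^h$. Fix a temperature $\tau>0$ and put $\beta=1/\tau$. A configuration consists of $N$ pairs $(x_i,y_i)\in\Sph\times\Sph$.

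\myparagraph{Multimodal Contrastive Learning (MCL).} Each member of a pair is asked to identify its partner among all samples of the other modality.

\begin{definition}[MCL Loss]
The loss of a configuration is $\LM=\frac1N\sum_{i=1}^N\LM^i$, where
\begin{equation}\label{eq:loss}
\LM^i=\log\sum_{j=1}^N e^{\beta x_i\cdot(y_j-y_i)}+\log\sum_{j=1}^N e^{\beta y_i\cdot(x_j-x_i)}.
\end{equation}
For a probability measure $\pi$ on $\Sph\times\Sph$, let $(x,y)$ and $(x',y')$ be independent with law $\pi$, and let $\E'$ average over the primed pair only. The population loss is
\begin{equation}\label{eq:pop}
\cL(\pi)=\E\log\E' e^{\beta x\cdot(y'-y)}+\E\log\E' e^{\beta y\cdot(x'-x)}.
\end{equation}
\end{definition}

If $\pi_N=\frac1N\sum_i\delta_{(x_i,y_i)}$ is the empirical measure of a configuration, then
\begin{equation}\label{eq:emp}
\LM-2\log N=\cL(\pi_N).
\end{equation}

\myparagraph{Modality Gap.} The centers $c_x,c_y$ are the normalized means of the two modalities, when these means are nonzero. The gap is the angle $\Delta_\theta=\cos^{-1}(c_x\cdot c_y)$.

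\section{Representational Convergence and the Modality Gap}

In this section, we state the results for the three settings in turn. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{von Mises--Fisher (vMF) Distributions}

\begin{definition}[vMF Distribution]
Let $c$ be a unit vector in a Euclidean space of dimension $d\ge2$, and let $\kappa\ge0$. The law $\mathrm{vMF}(c,\kappa)$ has density $e^{\kappa c\cdot v}/\Phi_d(\kappa)$ with respect to $\sigma_{d-1}$, where $\Phi_d(r)=\int e^{r c\cdot v}\,d\sigma_{d-1}(v)$.
\end{definition}

The function $\Phi_d$ is continuous and does not depend on $c$. For $r>0$ it has the standard expression \citep{mardia}
\begin{equation}\label{eq:bessel}
\Phi_d(r)=\Gamma(d/2)\,(2/r)^{d/2-1}I_{d/2-1}(r),
\end{equation}
where $I_\nu$ is the modified Bessel function of the first kind. We use \eqref{eq:bessel} only to match our formulas with those of \citet{ydc}.

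\subsection{Representational Convergence Without Constraints}

We first allow the pairs to have any joint law.

\begin{theorem}\label{thm:free}
Let the pairs $(x_i,y_i)$ be iid with an arbitrary law $\pi$, whose marginals are $\mu_x$ and $\mu_y$. Let $\nu=h/2-1$. Almost surely,
\begin{equation}\label{eq:free}
\begin{aligned}
\lim_{N\to\infty}\bigl(\LM-2\log N\bigr)=\cL(\pi)
&=-\frac2\tau\,\E[x\cdot y]+\E\log\E'e^{x\cdot y'/\tau}+\E\log\E'e^{x'\cdot y/\tau}\\
&\ge-\frac2\tau+2\log\bigl(\Gamma(\nu+1)(2\tau)^\nu I_\nu(1/\tau)\bigr).
\end{aligned}
\end{equation}
Equality holds if and only if both of the following hold:
\begin{itemize}
\item[(A1)] $x=y$ almost surely.
\item[(A2)] $\mu_x=\mu_y=\sigma_{h-1}$.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:free}, represents each pair by a single point $u$. We start at the midpoint $(x+y)/2$ and move in the direction $y$ until we reach the sphere. The interaction between two pairs then dominates the Gaussian interaction between their representatives, and the uniform measure minimizes Gaussian energy.

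Write $\pi^\star$ for the law described by (A1) and (A2). Since the bound holds for all laws, it also governs finite configurations.

\begin{corollary}\label{cor:finite}
For each $N$, choose a configuration that minimizes $\LM$. Its empirical measure converges weakly to $\pi^\star$ as $N\to\infty$.
\end{corollary}

\convergence{The aligned uniform law is the only minimizer of the unconstrained population loss.}

\subsection{Representational Convergence Under the Cone Constraint}

In the two constrained settings, \citet{ydc} study the loss of the center pair alone. One index $c$ carries the pair $(x_c,y_c)=(c_x,c_y)$. The remaining $x_i$ are iid from $\mathrm{vMF}(c_x,\kappa_x)$ and the remaining $y_i$ are iid from $\mathrm{vMF}(c_y,\kappa_y)$, with $\kappa_x,\kappa_y>0$ fixed. By \eqref{eq:loss} and the strong law of large numbers, almost surely
\begin{equation}\label{eq:center}
\cL^c:=\lim_{N\to\infty}\bigl(\LM^c-2\log N\bigr)
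=\log\E e^{\beta c_x\cdot(y-c_y)}+\log\E e^{\beta c_y\cdot(x-c_x)}.
\end{equation}

\begin{definition}\label{def:J}
For $|w|\le t\le1$, put
\[
J_{\kappa,d}(w,t)=-\beta w+\log\frac{\Phi_d\bigl(\sqrt{\kappa^2+2\kappa\beta w+\beta^2t^2}\bigr)}{\Phi_d(\kappa)},
\qquad g_{\kappa,d}(w)=J_{\kappa,d}(w,|w|).
\]
\end{definition}

By \eqref{eq:bessel}, $J_{\kappa,d}(w,t)$ is the function $\tilde{\mathcal J}(w,w,t;\kappa,d/2-1)$ of \citet{ydc}, and $J_{\kappa,d}(w,1)$ is their $\mathcal J(w;\kappa,d/2-1)$.

\begin{theorem}\label{thm:cone}
Suppose both vMF laws are taken on $\Sph$. Then
\[
\cL^c=J_{\kappa_y,h}(\cos\Delta_\theta,1)+J_{\kappa_x,h}(\cos\Delta_\theta,1)
\ \ge\ J_{\kappa_y,h}(1,1)+J_{\kappa_x,h}(1,1),
\]
with equality if and only if $\Delta_\theta=0$.
\end{theorem}

See Appendix~\ref{app:cone} for the proof.

\convergence{For any two concentrations, the center loss is smallest exactly when the centers coincide.}

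\subsection{Representational Convergence Under the Subspace Constraint}

\begin{definition}\label{def:sub}
Let $h\ge3$. Let $\bA,\bB$ be hyperplanes through the origin whose normals make an angle $\phi$, where $0<\phi_{\min}\le\phi<\pi/2$. Put $\bC=\bA\cap\bB$, and let $P_A,P_B,P_C$ be the orthogonal projections. Unit vectors $c_x,c_y$ are \emph{admissible} centers if $c_x\in\bA\setminus\bC$, $c_y\in\bB\setminus\bC$ and $c_x\cdot c_y>0$. The two vMF laws are taken on the unit spheres of $\bA$ and $\bB$.
\end{definition}

Both laws give $\bC$ probability zero. Put $G=g_{\kappa_y,h-1}+g_{\kappa_x,h-1}$. Theorem~3 of \citet{ydc} gives the formula for $\cL^c$ in \eqref{eq:sub} below, and asserts that all admissible centers satisfy
\begin{equation}\label{eq:claim}
\cL^c\ge G(\cos\phi_{\min}),
\end{equation}
with equality if and only if the following two conditions hold (we keep their labels):
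\begin{itemize}
\item[(A6)] $c_x\perp\bC$ and $c_y\perp\bC$.
\item[(A7)] $\Delta_\theta=\phi_{\min}$.
\end{itemize}
The formula is correct, but \eqref{eq:claim} is not. Centers can approach each other near $\bC$ without entering it.

\begin{theorem}\label{thm:sub}
Fix any $\bA,\bB,\phi_{\min}$ as in Definition~\ref{def:sub} and any $\tau,\kappa_x,\kappa_y>0$.
\begin{itemize}
\item[(a)] All admissible centers satisfy
\begin{equation}\label{eq:sub}
\cL^c=J_{\kappa_y,h-1}(\cos\Delta_\theta,\|P_Bc_x\|)+J_{\kappa_x,h-1}(\cos\Delta_\theta,\|P_Ac_y\|)\ \ge\ G(\cos\Delta_\theta).
\end{equation}
Equality holds if and only if (A6) holds, and then $\Delta_\theta=\phi$.
\item[(b)] Assume in addition that $\Delta_\theta\ge\phi_{\min}$, as is the case when either center is orthogonal to $\bC$. Then \eqref{eq:claim} holds, with equality if and only if (A6) and (A7) hold.
\item[(c)] The infimum of $\cL^c$ over all admissible centers is $G(1)$, which is strictly less than $G(\cos\phi_{\min})$. It is not attained. A sequence of admissible centers satisfies $\cL^c\to G(1)$ if and only if $\Delta_\theta\to0$. In particular, \eqref{eq:claim} is false in general.
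\end{itemize}
\end{theorem}

Appendix~\ref{app:sub} contains the proof and a numerical instance of (c).

\convergence{Confining the modalities to two distinct hyperplanes does not keep their centers apart. The gap tends to zero as the center loss tends to its infimum.}

\section{Conclusion}

The unconstrained optimum of MCL is determined by one geometric substitution and the AM--GM inequality. The two constrained problems are settled by one reflection. In all three settings, minimizing the stated objective closes the gap. An explanation of a positive gap through the center loss therefore needs more than the hyperplane constraint, for example a mechanism that keeps the centers away from the shared space.

\appendix

\section{Appendix A: Further Discussion}

\subsection{Related Work}\label{app:related}

\subsubsection{Optimal Contrastive Representations}

\citet{wang} identify the aligned uniform optimum for equal marginals. \citet{lu} give a shorter argument for its uniformity part, using Gaussian convolution and entropy. They prove the analogue of Corollary~\ref{cor:finite} when $x_i=y_i$ is imposed, and they treat two free families of vectors when $N\le h+1$. \citet{zhao} also prove the equal-marginal statement.

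The statements of Theorems~\ref{thm:free} and~\ref{thm:cone} and the formula in \eqref{eq:sub} are due to \citet{ydc}. \citet{loca} study the functional $\cL/2$. They restrict to aligned encoders, remarking that the aligned uniform value is not in general a lower bound. Theorem~\ref{thm:free} shows that it always is one. We know of no earlier complete proof for arbitrary joint laws.

Several of our tools have earlier sources. When $x=y$, the quantities $\E[1/a]$, $\exp(-\E\log a)$ and $1/\E a$, with $a$ as in Theorem~\ref{thm:one}, are the similarity-sensitive diversities of orders $0$, $1$ and $2$. \citet{lm} and \citet{lr} prove that, for a symmetric kernel, all nonnegative orders have the same maximum. Their theorem suggested bounding $\E[1/a]$. We do not invoke it, and our kernel is not symmetric. The point $u$ adapts to the sphere the substitution $(x,y)\mapsto x+y$ of \citet{minty}. Lemma~\ref{lem:energy} is a classical consequence of positive definiteness \citep{schoenberg,wang}, and we include its proof.

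\subsubsection{Modality Gap}

\citet{mindgap} connect the gap to the narrow cones present at initialization. \citet{cai} describe a repulsive coupling between the two marginals. \citet{chowers} remark that the global optimum is aligned and then analyze gradient descent, arguing that dimension collapse is neither necessary nor sufficient for a gap. Theorem~\ref{thm:sub}(c) reaches a conclusion of the second kind within the static model of \citet{ydc}.

\subsection{Limitations}

Our results describe global optima and say nothing about training dynamics. Like the statements they address, Theorems~\ref{thm:cone} and~\ref{thm:sub} concern the center pair only. We do not treat Theorem~4 of \citet{ydc}, which concerns the other pairs and takes (A6) as a hypothesis.

\subsection{Connections with the Original Arguments}

\myparagraph{No Constraint:} The proof of Theorem~S2 of \citet{ydc} minimizes $-\beta\E[x\cdot y]$ and then uses the equality condition $x=y$ to set $\mu_x=\mu_y$ in the term $\E\log\E'e^{\beta x\cdot y'}$. This leaves out unequal marginals, for which that term can fall below its uniform value $\log\Phi_h(\beta)>0$. For example, it equals $-\beta$ when $x$ and $y$ are constant and antipodal. Our proof bounds the two terms together.

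\myparagraph{Subspace Constraint:} Theorem~S6 of \citet{ydc} bounds one direction of the loss by an expression that still depends on $\|P_Ac_y\|$. The proof of their Theorem~3 finds the centers at which the bounds for both directions are tight, and takes the value there to be the minimum. However, a point where a nonconstant lower bound is tight need not be a minimizer. Theorem~\ref{thm:sub}(a) has the same structure: (A6) makes the bound tight, while a smaller $\Delta_\theta$ lowers the bound itself.

\section{Appendix B: Proofs}\label{app:proofs}

\subsection{Details of Theorem 1}\label{app:free}

Write $\sigma=\sigma_{h-1}$. For $u,v\in\Sph$, put
\[
k(u,v)=e^{-\beta\|u-v\|^2/2}=e^{\beta(u\cdot v-1)},
\qquad z=\int k(u,v)\,d\sigma(v)=e^{-\beta}\Phi_h(\beta).
\]
By \eqref{eq:bessel}, the lower bound in \eqref{eq:free} equals $2\log z$.

\subsubsection{Proof of Theorem 1 and Corollary 1}

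\begin{proof}[Proof of Theorem~\ref{thm:free}]
Almost surely $\pi_N\to\pi$ weakly, by the strong law applied to each monomial and the density of polynomials. The limit in \eqref{eq:free} therefore follows from \eqref{eq:emp} and Lemma~\ref{lem:cont}. For the bound and its equality case, apply Theorem~\ref{thm:one} to $(x,y)$ and to $(y,x)$, and add.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
A minimizer has loss at most that of $N$ iid pairs from $\pi^\star$, so its empirical measure satisfies $\limsup_N\cL(\pi_N)\le2\log z$. By Lemma~\ref{lem:cont} and Theorem~\ref{thm:free}, every weak subsequential limit is $\pi^\star$. The probability measures on $\Sph\times\Sph$ form a weakly compact set, so $\pi_N\to\pi^\star$.
\end{proof}

\subsubsection{Auxiliary Theorem}

\begin{supplem}\label{thm:one}
Let $(x,y)$ have any law on $\Sph\times\Sph$, and let $a=a(x,y)=\E'e^{\beta x\cdot(y'-y)}$. Then $\E\log a\ge\log z$, with equality if and only if $x=y$ almost surely and $y\sim\sigma$.
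\end{supplem}

\begin{proof}
A prime on a function of $(x,y)$ denotes the same function of the independent copy $(x',y')$. All expectations below are finite, since $e^{-2\beta}\le a\le e^{2\beta}$.

\textbf{Step 1: Move the midpoint onto the sphere.} Put
\[
\lambda=\sqrt{3+(x\cdot y)^2}-x\cdot y>0,\qquad u=\frac{x+\lambda y}{2}.
\]
Then $\|x+\lambda y\|^2=1+(\lambda+x\cdot y)^2-(x\cdot y)^2=4$, so $u\in\Sph$. The triangle inequality $2\le1+\lambda$ gives $\lambda\ge1$, with equality only if $x=y$.

Let $\bar\lambda=(\lambda+\lambda')/2\ge1$. Substitute $x=2u-\lambda y$ and $x'=2u'-\lambda'y'$, use $y\cdot(y-y')=y'\cdot(y'-y)=\frac12\|y-y'\|^2$, and complete the square:
\begin{equation}\label{eq:square}
\begin{aligned}
x\cdot(y'-y)+x'\cdot(y-y')
&=\bar\lambda\|y-y'\|^2-2(u-u')\cdot(y-y')\\
&\ge-\|u-u'\|^2/\bar\lambda\ \ge\ -\|u-u'\|^2.
\end{aligned}
\end{equation}

\textbf{Step 2: Apply AM--GM.} Let $m=\E[1/a]$, and define a probability measure on $\Sph$ by $\rho(D)=\E[\mathbf 1_{\{u\in D\}}/a]/m$. By the definition of $a$, each of the two summands in the first bracket below has expectation $m$. Applying AM--GM, then \eqref{eq:square}, then Lemma~\ref{lem:energy}, we get
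\begin{equation}\label{eq:chain}
m=\frac12\,\E\left[\frac{e^{\beta x\cdot(y'-y)}}{a^2}+\frac{e^{\beta x'\cdot(y-y')}}{a'^2}\right]
\ \ge\ \E\,\frac{k(u,u')}{a\,a'}
=m^2\iint k\,d\rho\,d\rho\ \ge\ m^2z.
\end{equation}
Thus $m\le1/z$, and Jensen's inequality gives $\E\log a\ge-\log m\ge\log z$.

\textbf{Step 3: Equality.} Suppose $\E\log a=\log z$. Equality in Jensen's inequality makes $a$ almost surely constant, so $\rho$ is the law of $u$. Also $m=1/z$, so both inequalities in \eqref{eq:chain} are equalities. The second gives $u\sim\sigma$ by Lemma~\ref{lem:energy}, and hence $u\ne u'$ almost surely. The first forces equality throughout \eqref{eq:square} almost surely, so $\bar\lambda=1$. Therefore $\lambda=1$ and $x=y=u\sim\sigma$. Conversely, $x=y\sim\sigma$ gives $a=z$.
\end{proof}

\subsubsection{Technical Lemmas Part 1}

\begin{lemma}\label{lem:energy}
Every probability measure $\rho$ on $\Sph$ satisfies $\iint k\,d\rho\,d\rho\ge z$, with equality only if $\rho=\sigma$.
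\end{lemma}

\begin{proof}
Put $\eta=\rho-\sigma$. Since $\int k(u,v)\,d\sigma(v)=z$ for every $u$, and the exponential series converges uniformly,
\[
\iint k\,d\rho\,d\rho-z=\iint k\,d\eta\,d\eta
=e^{-\beta}\sum_{n\ge0}\frac{\beta^n}{n!}\Bigl\|\int u^{\otimes n}\,d\eta(u)\Bigr\|^2\ge0.
\]
If the sum vanishes, then $\eta$ annihilates all polynomials, so $\eta=0$ by the Stone--Weierstrass theorem.
\end{proof}

\begin{lemma}\label{lem:cont}
If $\pi_n\to\pi$ weakly, then $\cL(\pi_n)\to\cL(\pi)$.
\end{lemma}

\begin{proof}
As functions of $(x,y)$, the inner expectations in \eqref{eq:pop} converge pointwise. They have a common Lipschitz constant on a compact space, so they converge uniformly. They are at least $e^{-2\beta}$, so their logarithms converge uniformly to continuous functions. The outer expectations then converge as well.
\end{proof}

\subsection{Details of Theorem 2}\label{app:cone}

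\subsubsection{Proof of Theorem 2}

\begin{proof}
Let $w=\cos\Delta_\theta$. Apply Lemma~\ref{lem:reflect} with $V=\mathbb{R}^h$ to both terms of \eqref{eq:center}. This gives the stated formula, and
\[
\cL^c\ge g_{\kappa_y,h}(w)+g_{\kappa_x,h}(w)\ge g_{\kappa_y,h}(1)+g_{\kappa_x,h}(1)=J_{\kappa_y,h}(1,1)+J_{\kappa_x,h}(1,1).
\]
The second inequality is strict if $w<1$, and both are equalities if $w=1$.
\end{proof}

\subsubsection{Technical Lemmas Part 2}

\begin{lemma}\label{lem:reflect}
Let $V\subseteq\mathbb{R}^h$ be a subspace of dimension $d\ge2$ with orthogonal projection $P$, and let $y\sim\mathrm{vMF}(c,\kappa)$ on its unit sphere. For $p\in\Sph$ and $w=p\cdot c$,
\[
\log\E e^{\beta p\cdot(y-c)}=J_{\kappa,d}(w,\|Pp\|)\ \ge\ g_{\kappa,d}(w),
\]
with equality if and only if $Pp=wc$. Moreover, $g_{\kappa,d}$ is strictly decreasing on $[-1,1]$.
\end{lemma}

\begin{proof}
The definition of the density gives $\E e^{\xi\cdot y}=\Phi_d(\|\kappa c+P\xi\|)/\Phi_d(\kappa)$ for all $\xi\in\mathbb{R}^h$. The choice $\xi=\beta p$ yields the stated identity. The choice $\xi=\beta wc$ yields, for every $w\in[-1,1]$,
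\[
g_{\kappa,d}(w)=\log\E e^{-\beta w(1-c\cdot y)}.
\]
This is strictly decreasing in $w$, because $c\cdot y<1$ almost surely.

Now put $v=Pp-wc$, a vector of $V$ orthogonal to $c$. The reflection $y\mapsto2(c\cdot y)c-y$ preserves both $c\cdot y$ and the law of $y$, and it changes the sign of $v\cdot y$. Hence
\[
\E e^{\beta p\cdot(y-c)}=\E\bigl[e^{-\beta w(1-c\cdot y)}\cosh(\beta v\cdot y)\bigr]\ \ge\ \E e^{-\beta w(1-c\cdot y)}.
\]
Equality holds exactly when $v\cdot y=0$ almost surely, that is, when $v=0$.
\end{proof}

\subsection{Details of Theorem 3}\label{app:sub}

The unit normals of $\bA$ and $\bB$ lie in the plane $\bC^\perp$. Rotating both through a right angle in that plane gives unit vectors $e_A,e_B\perp\bC$ with
\[
\bA=\bC\oplus\mathbb{R}e_A,\qquad \bB=\bC\oplus\mathbb{R}e_B,\qquad e_A\cdot e_B=\cos\phi.
\]
In particular, $P_Be_A=(\cos\phi)e_B$ and $P_Ae_B=(\cos\phi)e_A$.

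\subsubsection{Proof of Theorem 3}

\begin{proof}
Let $w=c_x\cdot c_y$. Admissible centers have $0<w<1$, since $c_x=c_y$ would put both in $\bC$. By Lemma~\ref{lem:reflect}, $G$ is strictly decreasing.

\textbf{(a)} Apply Lemma~\ref{lem:reflect} to the two terms of \eqref{eq:center}, with $V=\bB$ and $V=\bA$. This gives \eqref{eq:sub}, with equality if and only if
\begin{equation}\label{eq:tight}
P_Bc_x=wc_y\quad\text{and}\quad P_Ac_y=wc_x.
\end{equation}
Applying $P_C$ to \eqref{eq:tight} gives $P_Cc_x=wP_Cc_y=w^2P_Cc_x$. So both projections vanish, which is (A6). Conversely, (A6) and $w>0$ give $(c_x,c_y)=\pm(e_A,e_B)$. Then $w=\cos\phi$ and \eqref{eq:tight} holds.

\textbf{(b)} If $\Delta_\theta\ge\phi_{\min}$, then $\cL^c\ge G(\cos\Delta_\theta)\ge G(\cos\phi_{\min})$. The first inequality is tight exactly under (A6), and the second exactly under (A7). If $c_x\perp\bC$, then $w\le\|P_Bc_x\|=\cos\phi$, so $\Delta_\theta\ge\phi\ge\phi_{\min}$. The case $c_y\perp\bC$ is symmetric.

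\textbf{(c)} By (a), $\cL^c\ge G(w)>G(1)$, and $\cL^c\to G(1)$ forces $w\to1$. Conversely, $\|P_Bc_x\|$ and $\|P_Ac_y\|$ both lie in $[w,1]$. So $w\to1$ implies $\cL^c\to G(1)$, by continuity of the formula in \eqref{eq:sub}. It remains to exhibit admissible centers with $w\to1$. Since $h\ge3$, there is a unit vector $e\in\bC$. For $0<s\le\pi/2$, put
\begin{equation}\label{eq:path}
c_x=(\cos s)\,e+(\sin s)\,e_A,\qquad c_y=(\cos s)\,e+(\sin s)\,e_B.
\end{equation}
These centers are admissible, and $w=\cos^2s+\sin^2s\cos\phi\to1$ as $s\to0$. Finally, $G(1)<G(\cos\phi_{\min})$ because $\phi_{\min}>0$.
\end{proof}

\subsubsection{A Numerical Instance}

Take $h=4$, $\tau=\kappa_x=\kappa_y=1$, $\phi=\phi_{\min}=\pi/3$, and $s=\pi/4$ in \eqref{eq:path}. Then $w=3/4$, $\|P_Bc_x\|^2=\|P_Ac_y\|^2=5/8$ and $\Phi_3(r)=\sinh(r)/r$. The two sides of \eqref{eq:claim} are
\[
\cL^c=-\frac32+2\log\frac{\Phi_3\bigl(\sqrt{25/8}\bigr)}{\Phi_3(1)}\approx-0.872,
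\qquad
G(1/2)=-1+2\log\frac{\Phi_3(3/2)}{\Phi_3(1)}\approx-0.622,
\]
so the loss lies below the asserted lower bound.

\end{document}
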